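\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\err}{v_{\mathrm{err}}}
\newcommand{\post}{\mathit{Post}}
\newcommand{\Prob}{\mathit{Prob}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}[2]{\mathbb{E}^{#1,#2}_{v}[f_r]}
\newcommand{\Wo}{W^{\circ}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\MD}{\mathit{MD}}
\newcommand{\runin}[1]{\par\medskip\noindent\emph{#1}\ }

\title{Determinacy of Fair Masking Games\\ via Averaged Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

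\begin{document}
\maketitle

\begin{abstract}
Castro, D'Argenio, Demasi and Putruele measure the masking fault-tolerance of
finite probabilistic systems by a total reward game, possibly uncountable, in
which the minimizer must be fair. They show that, if a certain finite subgame
is almost-sure failing under fairness, then the game is determined and its
value is attained by memoryless deterministic strategies of that subgame.
We give a short proof of this theorem that assumes no result on stochastic
games or Markov decision processes. It rests on a telescoping sum and on the
fact that moving halfway towards a Bellman update preserves strict Bellman
inequalities. We also show that, under the same hypothesis, the whole game is
almost-sure failing under fairness, which answers a question of those authors.
\end{abstract}

\section{Introduction}\label{sec:intro}

A system masks a fault when its users cannot tell that the fault took place.
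Few systems can keep this up forever, so competing designs are best compared by
the amount of useful work they do before a failure becomes visible. Building on
their non-probabilistic theory~\cite{CDDP19}, Castro, D'Argenio, Demasi and
Putruele~\cite{CDDP23} turned this amount into the value of a stochastic game.
A Refuter tries to expose a difference between a specification and its
implementation, while a Verifier earns rewards for as long as she can hide it.
The Refuter has to be fair, since otherwise she could keep the payoff at zero
by repeating a harmless action.

The main theorem of that work~\cite[Thm.~3]{CDDP23} makes the measure well
defined and computable. The Verifier chooses couplings of distributions, so the
game may be uncountable even though the systems are finite. Keeping only the
extreme couplings gives a finite subgame, the \emph{vertex snippet}. Suppose
that fair play in the snippet leads to failure with probability~$1$. The
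theorem asserts that the whole game is then determined, and that its value does
not change if both players are confined to memoryless deterministic strategies
of the snippet, the Refuter's still being fair.

The published proof has two layers. The first converts arbitrary strategies of
the Verifier into semi-Markov ones, and these into extreme ones. The second
is the determinacy theorem for finite games with a fair
minimizer~\cite{CDDP22}, whose own proof goes through end components,
semi-Markov strategies and the theory of transient games~\cite{FV97}.

In this paper we replace both layers by one direct argument. The obstacle to
such an argument is that a Refuter who plays greedily with respect to the value
may be unfair. This cannot happen if she plays greedily with respect to a
function $g$ that satisfies the \emph{strict} inequality $Tg<g$ away from the
error state, where $T$ is the Bellman operator. Strictness may be lost when $g$
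is replaced by $Tg$, but it is kept when $g$ is replaced by $(g+Tg)/2$. We use
this observation twice. With zero rewards it produces a first strict function.
With the actual rewards it produces strict functions that decrease to a
fixpoint, and optimal strategies for both players can be read off. The
couplings need no separate treatment, because a linear function on a polytope
is maximized at a vertex.

In outline, Sec.~\ref{sec:prelim} recalls the game and Sec.~\ref{sec:greedy}
bounds the payoff of greedy strategies. Sec.~\ref{sec:det} proves the theorem
and, under the same hypothesis, draws two consequences: the description of the
value as a greatest fixpoint~\cite[Thm.~4]{CDDP23}, and the almost-sure failure
of the whole game under fairness, which was left open in~\cite{CDDP23}.
Sec.~\ref{sec:related} gives the origins of the ideas we use.

\section{Preliminaries}\label{sec:prelim}

We follow~\cite{CDDP23}, with a lighter notation for vertices. A finite
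\emph{probabilistic transition system} has finitely many states, one of them
initial, and finitely many transitions $s\xrightarrow{a}\mu$, where $a$ is a
label and $\mu$ is a distribution on states. Each state has at least one
transition. We fix two such systems: a nominal model $A$ with states $S$, and
an implementation $A'$ with states $S'$, which may use additional labels called
\emph{faults}.

A \emph{coupling} of distributions $\mu$ on $S$ and $\mu'$ on $S'$ is a
distribution $w$ on $S\times S'$ with marginals $\mu$ and $\mu'$. The couplings
of $\mu$ and $\mu'$ form a nonempty polytope. Each of them is thus a convex
combination of the finitely many vertices of this polytope, which we call
\emph{extreme} couplings.

\begin{definition}
The \emph{masking game graph} $\G$ has three kinds of vertices.
\begin{enumerate}
\item The \emph{Refuter vertices} are the pairs $(s,s')\in S\times S'$ and an
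error vertex $\err$, whose only successor is itself. At $(s,s')$ the Refuter
picks a \emph{challenge}, that is, a transition of $s$ in $A$ or of $s'$
in~$A'$.
\item A \emph{Verifier vertex} consists of a pair $(s,s')$ and a challenge. The
Verifier answers a fault with the Dirac distribution at $s$, and any other
challenge with an equally labelled transition of the other state. This fixes
distributions $\mu$ on $S$ and $\mu'$ on $S'$. She also picks a coupling $w$ of
them, and moves to $(s,s',\mu,\mu',w)$. If she has no answer, her only move is
to $\err$.
\item From the \emph{probabilistic vertex} $(s,s',\mu,\mu',w)$ the play moves
to $(t,t')$ with probability $w(t,t')$.
\end{enumerate}
The initial vertex $v_0$ is the pair of initial states. The \emph{vertex
snippet} $\Hs$ is the finite subgraph obtained by deleting the probabilistic
vertices whose coupling is not extreme.
\end{definition}

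We write $\post(u)$ for the successors of $u$ in $\G$. Refuter and Verifier
vertices are called \emph{player vertices}. There are finitely many, and they
are the same in $\G$ and $\Hs$.

A \emph{reward} $r$ assigns a nonnegative real to each Verifier vertex and $0$
to every other vertex. The payoff of a play $\rho=\rho_0\rho_1\dots$ is
$f_r(\rho)=\sum_{i\ge0}r(\rho_i)$. The Verifier maximizes its expectation and
the Refuter minimizes it. The masking payoff of~\cite{CDDP23} is the case in
which $r(u)$ is a natural number, the milestone weight of the label of the
challenge in~$u$.

A \emph{strategy} maps each history ending in a vertex of its player to a
discrete distribution on the successors of that vertex. It is \emph{memoryless
deterministic} (MD) if it always picks one successor that depends only on the
current vertex. Two strategies and a starting vertex $v$ determine a
probability measure on plays, with expectation $\E^{\pi_\V,\pi_\R}_v$.
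Strategies of $\Hs$ extend to $\G$, and Refuter strategies of $\G$ restrict to
$\Hs$. If the Verifier uses a strategy of $\Hs$, a play from a player vertex
stays in $\Hs$ and has the same law in both graphs. We therefore leave the
graph out of the notation for expectations.

\begin{definition}\label{def:fair}
A play is \emph{fair} if, whenever it visits a Refuter vertex infinitely often,
it visits each successor of that vertex infinitely often. Let
$\K\in\{\G,\Hs\}$. A Refuter strategy is \emph{fair from $v$ in $\K$} if,
against every Verifier strategy of $\K$, the play from $v$ is almost surely
fair. The graph $\K$ is \emph{almost-sure failing under fairness from $v$} if
every such strategy, against every Verifier strategy of $\K$, reaches $\err$
from $v$ almost surely.
\end{definition}

Once $v$ is fixed, $\Pi_{\V,\K}$ denotes the Verifier strategies of $\K$ and
$\Pi^{f}_{\R,\K}$ the Refuter strategies that are fair from $v$ in $\K$. A
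superscript $\MD$ selects the MD strategies among them.

Three facts are immediate from the definition. A play that reaches $\err$ is
fair. A strategy that is fair from $v$ in $\G$ is also fair from $v$ in $\Hs$.
Finally, the \emph{round-robin} strategy, which takes the successors of each
Refuter vertex in cyclic order on successive visits, produces only fair plays.

\section{Potentials and Greedy Strategies}\label{sec:greedy}

This section turns one-step inequalities into bounds on the expected payoff.
We first delimit the part of the graph on which we work.

\runin{The failing region.}
Let $W$ be the finite set of player vertices from which $\Hs$ is almost-sure
failing under fairness. It contains $\err$, and we put
$\Wo=W\setminus\{\err\}$.

\begin{lemma}\label{lem:closed}
If $v\in W$, then every player vertex $u$ reachable from $v$ in $\G$ belongs
to $W$.
\end{lemma}

\begin{proof}
A pair in the support of a coupling is in the support of an extreme coupling
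with the same marginals, so some path of $\Hs$ leads from $v$ to $u$. Take
strategies $\pi_\V,\pi_\R$ of $\Hs$ with $\pi_\R$ fair from $u$. Let the players
follow the path and then use $\pi_\V,\pi_\R$ as if the game had started at $u$.
If the play leaves the path before its end, let the Refuter use round-robin.
Fairness ignores finite prefixes, so this Refuter strategy is fair from $v$,
and $\err$ is reached almost surely. The path has positive probability, hence
$\pi_\V,\pi_\R$ reach $\err$ from $u$ almost surely.
\end{proof}

\runin{The Bellman operator.}
A \emph{potential} is a function $g:W\to[0,\infty)$ with $g(\err)=0$.
Potentials are compared pointwise. If $p=(s,s',\mu,\mu',w)$ is a successor of a
vertex of $W$, then $w$ is supported in $W$ by Lemma~\ref{lem:closed}, and we
write $g(p)=\sum_{t,t'}w(t,t')\,g(t,t')$. For $u\in W$ define
\[
Bg(u)=
\begin{cases}
\min_{u'\in\post(u)}g(u') & \text{if $u$ is a Refuter vertex,}\\
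\max_{u'\in\post(u)}g(u') & \text{if $u$ is a Verifier vertex,}
\end{cases}
\qquad\text{and}\qquad Tg(u)=r(u)+Bg(u).
\]
Since $g(p)$ is linear in $w$, the maximum over the successors in $\G$ exists
and is attained at a successor in $\Hs$. So each coordinate of $B$ is a minimum
or a maximum of finitely many linear forms with nonnegative coefficients. It
follows that $B$ and $T$ are monotone continuous maps from potentials to
potentials, and that $B(cg)=c\,Bg$ for $c\ge0$.

For each potential $g$ we fix \emph{greedy} strategies $\pi^g_\V$ and
$\pi^g_\R$. These are MD strategies of $\Hs$ that, at each vertex $u\in W$ of
their player, move to a successor attaining $Bg(u)$.

\begin{lemma}\label{lem:greedy}
Let $r$ be a reward, $g$ a potential and $v\in W$.
\begin{enumerate}
\item\label{it:low} If $g\le Tg$, then $\Ex{\pi^g_\V}{\pi_\R}\ge g(v)$ for
every $\pi_\R$ that is fair from $v$ in $\Hs$ or in $\G$.
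\item\label{it:up} If $Tg<g$ at every vertex of $\Wo$, then $\pi^g_\R$ is fair
from $v$ in $\G$, and $\Ex{\pi_\V}{\pi^g_\R}\le g(v)$ for every
$\pi_\V\in\Pi_{\V,\G}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any two strategies played from $v$, let
$d_i=\E[\,r(\rho_i)+g(\rho_{i+1})-g(\rho_i)\mid\rho_0,\dots,\rho_i\,]$.
Note that $d_i=0$ when $\rho_i$ is probabilistic or equals $\err$. As $r$ and
$g$ are bounded, telescoping gives
\begin{equation}\label{eq:tele}
\E\Big[\sum_{i<n}r(\rho_i)\Big]+\E[g(\rho_n)]=g(v)+\sum_{i<n}\E[d_i].
\end{equation}

\ref{it:low}. The Verifier attains the maximum in $B$, and the Refuter cannot
go below the minimum. Hence $d_i\ge Tg(\rho_i)-g(\rho_i)\ge0$ when
$\rho_i\in\Wo$, and the right side of~\eqref{eq:tele} is at least $g(v)$. The
play stays in $\Hs$, where $\pi_\R$ is fair from $v\in W$, so it reaches $\err$
almost surely. Thus $\E[g(\rho_n)]\to0$, and the claim follows as $n\to\infty$.

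\ref{it:up}. Choose $\varepsilon>0$ with $Tg\le g-\varepsilon$ on the finite
set $\Wo$. Now the Refuter attains the minimum, and the Verifier cannot exceed
the maximum. Hence $d_i\le Tg(\rho_i)-g(\rho_i)\le-\varepsilon$ when
$\rho_i\in\Wo$. Since $g\ge0$, letting $n\to\infty$ in~\eqref{eq:tele} gives
\[
\E[f_r]+\varepsilon\sum_{i\ge0}\Prob(\rho_i\in\Wo)\le g(v).
\]
This proves the bound, and shows that $\Wo$ is almost surely visited finitely
often. A play that avoids $\err$ visits $\Wo$ infinitely often, because
probabilistic vertices are never consecutive. So, whatever $\pi_\V$ is, the
play almost surely reaches $\err$ and is therefore fair.
\end{proof}

The strict inequality in item~\ref{it:up} cannot be weakened.

\begin{example}\label{ex:cell}
Consider a read-only cell that stores $0$. The nominal model has one state $s$
with a loop labelled $\mathtt{r0}$. The implementation has a state $s'$ with
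the same loop, and a fault leading from $s'$ to a state whose only transition
is a loop labelled $\mathtt{r1}$. The fault has reward $1$ and the other
challenges have reward $0$. From $v=(s,s')$ a fair Refuter eventually plays the
fault, and the next challenge cannot be answered. The value is therefore $1$ at
$v$ and at all its successors. Reading forever is greedy for the value, yet it
is unfair. In contrast, suppose $Tg<g$ on $\Wo$. Each reading challenge $u$ at
$v$ satisfies $g(u)>Tg(u)=g(v)>Bg(v)$, so $\pi_\R^g$ must play the fault.
\end{example}

\section{Determinacy under Fairness}\label{sec:det}

In view of Lemma~\ref{lem:greedy}, we need a fixpoint of $T$ that is a limit of
potentials satisfying the strict inequality. The next lemma shows that an
averaging step keeps at least half of the gap $g-Tg$ at every vertex.

\begin{lemma}\label{lem:avg}
Let $r$ be a reward and $g_0$ a potential with $Tg_0\le g_0$. Put
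$g_{n+1}=\frac12(g_n+Tg_n)$. Then $g_n$ decreases to a potential $x$ with
$Tx=x$, and for all $n$,
\begin{equation}\label{eq:gap}
g_{n+1}-Tg_{n+1}\;\ge\;\tfrac12(g_n-Tg_n)\;\ge\;0 .
\end{equation}
\end{lemma}

\begin{proof}
If $Tg_n\le g_n$, then $g_{n+1}\le g_n$, and monotonicity gives
$g_{n+1}-Tg_{n+1}\ge g_{n+1}-Tg_n=\frac12(g_n-Tg_n)\ge0$. By induction,
\eqref{eq:gap} holds and the sequence decreases. Being nonnegative, it has a
limit $x$, and $x=\frac12(x+Tx)$ by continuity.
\end{proof}

A first application, with no rewards, supplies a starting point for the second.

\begin{lemma}\label{lem:start}
There is a potential $h\le1$ such that $Bh<h$ at every vertex of $\Wo$.
\end{lemma}

\begin{proof}
Take $r=0$, so that $T=B$, and let $g_0$ equal $1$ on $\Wo$. Then
$Bg_0\le g_0$, so Lemma~\ref{lem:avg} applies. Every payoff is $0$, hence the
limit is $0$ by Lemma~\ref{lem:greedy}.\ref{it:low}, used against round-robin.
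At each $u\in\Wo$ the sequence $g_n(u)$ thus falls from $1$ to $0$. So
$Bg_n(u)<g_n(u)$ for some $n$, and by~\eqref{eq:gap} for all larger $n$. As
$\Wo$ is finite, we may take $h=g_n$ with $n$ large.
\end{proof}

We can now prove \cite[Thm.~3]{CDDP23}, with the hypothesis required only at
the vertex where the play starts.

\begin{theorem}\label{thm:main}
Let $r$ be a reward, and let $v$ be a player vertex from which the vertex
snippet $\Hs$ is almost-sure failing under fairness. Then, with fairness
measured from $v$,
\begin{multline*}
\inf_{\pi_\R\in\Pi^{f}_{\R,\G}}\ \sup_{\pi_\V\in\Pi_{\V,\G}}\Ex{\pi_\V}{\pi_\R}
=\inf_{\pi_\R\in\Pi^{\MD f}_{\R,\Hs}}\ \sup_{\pi_\V\in\Pi^{\MD}_{\V,\Hs}}
 \Ex{\pi_\V}{\pi_\R}\\
=\sup_{\pi_\V\in\Pi^{\MD}_{\V,\Hs}}\ \inf_{\pi_\R\in\Pi^{\MD f}_{\R,\Hs}}
 \Ex{\pi_\V}{\pi_\R}
=\sup_{\pi_\V\in\Pi_{\V,\G}}\ \inf_{\pi_\R\in\Pi^{f}_{\R,\G}}
 \Ex{\pi_\V}{\pi_\R}.
\end{multline*}
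This value is finite, and one pair of MD strategies of $\Hs$ is optimal from
all such $v$.
\end{theorem}

\begin{proof}
Take $h$ from Lemma~\ref{lem:start} and $c>0$ with $c(h-Bh)>r$ on $\Wo$. Then
$g_0=ch$ satisfies $Tg_0<g_0$ on $\Wo$. By Lemma~\ref{lem:avg}, the averaged
iterates $g_n$ decrease to a fixpoint $x$ of $T$, and $Tg_n<g_n$ on $\Wo$ for
every $n$.

Let $\pi^*_\V=\pi^x_\V$. There are finitely many MD strategies for the Refuter,
so one of them, $\pi^*_\R$, equals $\pi^{g_n}_\R$ for infinitely many $n$.
Let $v\in W$. Apply Lemma~\ref{lem:greedy}.\ref{it:low} to $x$, and
Lemma~\ref{lem:greedy}.\ref{it:up} to those $g_n$ as $n\to\infty$. We find that
$\pi^*_\R$ is fair from $v$ in $\G$, hence in $\Hs$, and that
\begin{equation}\label{eq:saddle}
\Ex{\pi_\V}{\pi^*_\R}\;\le\;x(v)\;\le\;\Ex{\pi^*_\V}{\pi_\R}
\end{equation}
for every $\pi_\V$ and every $\pi_\R$ fair from $v$, in either graph.

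In each expression of the statement, $\pi_\V$ ranges over a set that contains
$\pi^*_\V$, and $\pi_\R$ over a set of fair strategies that contains
$\pi^*_\R$. For any two such sets, \eqref{eq:saddle} gives
\[
x(v)\;\le\;\sup_{\pi_\V}\inf_{\pi_\R}\Ex{\pi_\V}{\pi_\R}
\;\le\;\inf_{\pi_\R}\sup_{\pi_\V}\Ex{\pi_\V}{\pi_\R}\;\le\;x(v).
\]
So all four expressions equal $x(v)$.
\end{proof}

\runin{Starting vertices.}
In~\cite{CDDP23} the notions of Definition~\ref{def:fair} are stated at $v_0$.
The proof given there identifies them with those of~\cite{CDDP22}, which
quantify over all starting vertices. Theorem~\ref{thm:main} covers both
conventions.

Under the convention of~\cite{CDDP22}, $W$ contains all player vertices,
because a strategy fair from $v$ becomes fair from everywhere if it uses
round-robin on histories that do not start at $v$. Then $\pi^*_\R$ is fair from
everywhere, so the last step of the proof gives the equalities at every Refuter
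vertex for that notion of fairness too.

If the hypothesis is made at $v_0$ only, the theorem applies at $v_0$ and, by
Lemma~\ref{lem:closed}, at every player vertex reachable from it. Fairness must
then be measured from the vertex where the play starts. Indeed, add a new
initial step in front of $v$ in Example~\ref{ex:cell}. A strategy that is fair
from $v_0$ may read forever on histories that start at $v$, and so pay $0$ from
$v$, whereas every MD strategy that is fair from $v_0$ pays~$1$.

\runin{The value as a greatest fixpoint.}
The \emph{symbolic graph} of~\cite{CDDP23} merges the probabilistic vertices
that differ only in their coupling. Given $\U\ge0$, let $\Gamma$ act on the
functions $g$ from symbolic vertices to $[0,\U]$ as follows. At $\err$ it
returns $0$. At any other Refuter vertex it returns the minimum of $g$ over the
successors, and at a Verifier vertex the reward plus the maximum. At a merged
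vertex it returns $\max_w\sum_{t,t'}w(t,t')g(t,t')$, over the extreme couplings
$w$ of that vertex. All results are truncated at $\U$. This map is monotone, so
by the Knaster--Tarski theorem it has a greatest fixpoint $\nu\Gamma$, which
lies above every $g$ with $g\le\Gamma g$. We recover~\cite[Thm.~4]{CDDP23}.

\begin{corollary}\label{cor:gfp}
The value $x$ of the game on $W$ is the greatest potential $g$ with $g\le Tg$.
If $\U\ge\max_{W}x$, then $\nu\Gamma=x$ on $W$.
\end{corollary}

\begin{proof}
If $g\le Tg$, then $g(v)\le\Ex{\pi^g_\V}{\pi^*_\R}\le x(v)$ for $v\in W$, by
Lemma~\ref{lem:greedy}.\ref{it:low} and~\eqref{eq:saddle}. Removing the
truncations from $\nu\Gamma=\Gamma(\nu\Gamma)$ shows that the restriction of
$\nu\Gamma$ to $W$ is such a potential, so $\nu\Gamma\le x$ on $W$. Conversely,
extend $x$ by $\max_w\sum_{t,t'}w(t,t')x(t,t')$ to the merged successors of
vertices of $W$, and by $0$ to the remaining symbolic vertices. This extension
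$\hat x$ takes values in $[0,\U]$ and satisfies $\hat x\le\Gamma\hat x$. Hence
$\hat x\le\nu\Gamma$.
\end{proof}

\runin{Failure of the whole game.}
Sections~4 and~6 of~\cite{CDDP23} ask whether almost-sure failure under
fairness passes from $\Hs$ to $\G$. It is obtained there only when one player
is restricted to semi-Markov strategies. The potential $h$ settles the general
case. We use L\'evy's form of the Borel--Cantelli
lemma~\cite[Sec.~12.15]{Wil91}: if $(\mathcal F_n)$ is a filtration and
$E_n\in\mathcal F_n$, then almost surely infinitely many $E_n$ occur on the
event $\sum_n\Prob(E_{n+1}\mid\mathcal F_n)=\infty$.

\begin{theorem}\label{thm:failing}
If $\Hs$ is almost-sure failing under fairness from a player vertex $v$, then
so is $\G$.
\end{theorem}

\begin{proof}
Fix $\pi_\V\in\Pi_{\V,\G}$ and $\pi_\R\in\Pi^f_{\R,\G}$. Let $u_0,u_1,\dots$ be
the successive player vertices of the play from $v$, which all lie in $W$, and
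let $\mathcal F_n$ be generated by the history up to $u_n$. Take $h$ from
Lemma~\ref{lem:start}, and for $u\in\Wo$ put $L_u=\{u'\in W\mid h(u')<h(u)\}$.
We claim that, almost surely, if $u$ is visited infinitely often then so is
$L_u$.

If $u$ is a Refuter vertex, it has a successor in $L_u$ because $Bh(u)<h(u)$,
and fairness gives the claim. Let $u$ be a Verifier vertex. Since $0\le h\le1$,
on the event $u_n=u$ we have
\[
\Prob(u_{n+1}\in L_u\mid\mathcal F_n)
\;\ge\;\E[\,h(u)-h(u_{n+1})\mid\mathcal F_n\,]\;\ge\;h(u)-Bh(u)\;>\;0,
\]
and L\'evy's lemma gives the claim.

As $W$ is finite, some of its vertices are visited infinitely often. Pick one
of these with least $h$. By the claim, almost surely it is not in $\Wo$, so it
is $\err$.
\end{proof}

\section{Related Work}\label{sec:related}

Theorem~\ref{thm:main} and Corollary~\ref{cor:gfp} are results of Castro,
D'Argenio, Demasi and Putruele~\cite{CDDP23}, who had earlier treated finite
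games~\cite{CDDP22}. Theirs is the only previous proof that we know of. The
passage from polytopes to their vertices was later developed for polytopal
stochastic games by Castro and D'Argenio~\cite{CD25}, and for robust decision
processes in, for instance, \cite{LRZK26}. These works reduce the problem to a
finite game and do not concern a fair minimizer. Such a reduction addresses the
first layer of the proof in~\cite{CDDP23} and leaves the second in place.

Fair strategies play here the role that proper policies play in stochastic
shortest path problems. For games, Patek and Bertsekas~\cite{PB99} assume that
improper policies of the minimizer can be made to incur infinite cost, which
fails in Example~\ref{ex:cell}. For a single player, Bertsekas and
Yu~\cite{BY16} and Bertsekas~\cite{Ber17} optimize over proper policies without
that assumption, and theirs is the closest method to ours. They add $\delta>0$
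to each cost, solve the perturbed problem by existing theory, and let $\delta$
tend to~$0$. The perturbed values satisfy strict Bellman inequalities, so the
plan of approaching the value from above by such functions is already present
there. Lemmas~\ref{lem:avg} and~\ref{lem:start} produce these functions, for
two players, without any theory of a perturbed game.

The individual tools are classical. Lemma~\ref{lem:greedy} is the usual
verification argument of dynamic programming, combined with a drift condition
in the style of Foster~\cite{Fos53}. Strict one-step inequalities that force
termination also underlie Everett's analysis of recursive games~\cite{Eve57},
and ranking functions accompany Bellman inequalities in the certificates
of~\cite{CQSWWZ25}. Selecting a strategy that recurs along a convergent
sequence is a device familiar from Blackwell~\cite{Bla62}. The averaged
iteration is that of Mann~\cite{Man53} and Krasnosel'ski\u{\i}~\cite{Kra55}. It
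has been applied to mean-payoff games to obtain convergence~\cite{AGNT23}. Its
purpose here is instead inequality~\eqref{eq:gap}, which keeps the greedy
Refuter fair at every stage.

\section{Concluding remarks}\label{sec:conclusion}

We proved that a masking game is determined, with optimal MD strategies in its
vertex snippet, from each player vertex where the snippet is almost-sure
failing under fairness. The proof consists of one telescoping identity and one
averaging lemma used twice. It converts no strategy into semi-Markov or extreme
form and invokes no determinacy theorem. The same lemmas gave the fixpoint
description of the value and the almost-sure failure of the whole game under
fairness.

Each iterate $g_n$ in the proof of Theorem~\ref{thm:main} provides a fair MD
strategy together with an upper bound on what it concedes. We have given no
bound on the number of iterations needed for a prescribed accuracy, and it
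would be useful to know how the averaged iteration compares in practice with
the one used in~\cite{CDDP22}.

\begin{thebibliography}{99}\small

\bibitem{AGNT23}
M.~Akian, S.~Gaubert, U.~Naepels \& B.~Terver (2023):
\emph{Solving irreducible stochastic mean-payoff games and entropy games by
relative Krasnoselskii-Mann iteration}. arXiv:2305.02458.

\bibitem{Ber17}
D.~P.~Bertsekas (2017):
\emph{Proper policies in infinite-state stochastic shortest path problems}.
arXiv:1711.10129.

\bibitem{BY16}
D.~P.~Bertsekas \& H.~Yu (2013, revised 2016):
\emph{Stochastic shortest path problems under weak conditions}.
Report LIDS-2909, MIT.

\bibitem{Bla62}
D.~Blackwell (1962): \emph{Discrete dynamic programming}.
Ann.\ Math.\ Statist.\ 33, pp.~719--726.

\bibitem{CD25}
P.~F.~Castro \& P.~R.~D'Argenio (2025):
\emph{Polytopal stochastic games}. arXiv:2502.16208.

\bibitem{CDDP19}
P.~F.~Castro, P.~R.~D'Argenio, R.~Demasi \& L.~Putruele (2019):
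\emph{Measuring masking fault-tolerance}. In: TACAS 2019. arXiv:1811.05548.

\bibitem{CDDP22}
P.~F.~Castro, P.~R.~D'Argenio, R.~Demasi \& L.~Putruele (2022):
\emph{Playing against fair adversaries in stochastic games with total rewards}.
In: CAV 2022. Preliminary version: arXiv:2112.09811.

\bibitem{CDDP23}
P.~F.~Castro, P.~R.~D'Argenio, R.~Demasi \& L.~Putruele (2023):
\emph{Quantifying masking fault-tolerance via fair stochastic games}.
In: EXPRESS/SOS 2023, EPTCS 387, pp.~132--148. arXiv:2309.07309.

\bibitem{CQSWWZ25}
K.~Chatterjee, T.~Quatmann, M.~Sch\"affeler, M.~Weininger, T.~Winkler \&
D.~Zilken (2025):
\emph{Fixed point certificates for reachability and expected rewards in MDPs}.
arXiv:2501.11467.

\bibitem{Eve57}
H.~Everett (1957): \emph{Recursive games}.
In: Contributions to the Theory of Games III, Princeton University Press,
pp.~47--78.

\bibitem{FV97}
J.~Filar \& K.~Vrieze (1997):
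\emph{Competitive Markov Decision Processes}. Springer.

\bibitem{Fos53}
F.~G.~Foster (1953):
\emph{On the stochastic matrices associated with certain queuing processes}.
Ann.\ Math.\ Statist.\ 24, pp.~355--360.

\bibitem{Kra55}
M.~A.~Krasnosel'ski\u{\i} (1955):
\emph{Two remarks on the method of successive approximations}.
Uspekhi Mat.\ Nauk 10, pp.~123--127.

\bibitem{LRZK26}
D.~Latha, D.~Reji, \DJ.~\v{Z}ikeli\'c \& S.~Krishna (2026):
\emph{Reward objectives for robust (PO)MDPs: a law-preserving equivalence with
(partially observable) games}. arXiv:2610.26568.

\bibitem{Man53}
W.~R.~Mann (1953): \emph{Mean value methods in iteration}.
Proc.\ Amer.\ Math.\ Soc.\ 4, pp.~506--510.

\bibitem{PB99}
S.~D.~Patek \& D.~P.~Bertsekas (1999): \emph{Stochastic shortest path games}.
SIAM J.\ Control Optim.\ 37, pp.~804--824.

\bibitem{Wil91}
D.~Williams (1991): \emph{Probability with Martingales}.
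Cambridge University Press.

\end{thebibliography}
\end{document}
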